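\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\en}{\mathfrak e}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Topology Learning in Generic First-Order Radial Dynamical Systems without Any Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Passive methods for learning the topology of a dynamical network rely on correlations between data streams, and therefore on streams that cover a common period. This article removes that requirement for radial networks with first-order linear dynamics and independent Gaussian white inputs. Each of the $N$ nodes may be recorded at a different, unknown time, so that only its own power spectrum is available. We prove that, for generic parameters, these $N$ spectra determine the tree among all such radial networks on the same nodes. An algorithm finds it from exact spectra with polynomially many algebraic operations. We then determine the cost in data for bounded-degree trees with independent random parameters, positive couplings, diagonal dominance and sufficiently fast sampling. With $\exp(C\sqrt{\log N})$ samples per node, an estimator, not claimed to be efficient, recovers all but a vanishing fraction of the edges. With $\exp(c\sqrt{\log N})$ samples per node taken in widely separated periods, no estimator recovers more than a vanishing fraction.
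\end{abstract}

\section{Introduction}
Distribution feeders, thermal networks and many consensus systems are modeled by linear dynamics on a tree whose edges act in both directions. The tree is often unknown, and experiments on the running system are often impossible. One then tries to learn it passively, from the fluctuations recorded at the nodes.

The standard approach starts from the cross-spectra of the streams. Materassi and Salapaka \cite{MS} recover the moral graph by Wiener filtering, and Talukdar \emph{et al.} \cite{Tal} use phase information to discard its spurious edges. With synchronized sensors, a record of length logarithmic in the number of nodes suffices under the conditions of \cite{BIM,Dod}. Imperfect time stamps, packet drops and noise create further spurious edges \cite{SLS}. Subramanian, Deka, Talukdar, Lamperski and Salapaka \cite{source} show that a radial topology can still be learned if the faulty sensors are at least three hops from each other and from the leaves. They leave the required amount of data open. For static Gaussian models, noise at every node is treated in \cite{KHC,Zah}.

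In all of this work, corruption distorts the correlations between streams but does not erase them. Even subsampling designs for neural recordings arrange for pairs of nodes to be observed together \cite{Sou}. The timing faults in \cite{source} suggest a more basic question: is a common time base needed at all? If one logger visits the nodes in turn, no cross-spectrum can be estimated and these methods have no input.

The closest results come from inverse spectral theory. Cvetkovi\'c \cite{Cve} constructs, from the leaves inward, the unweighted trees with given eigenvalues and angles, that is, with given diagonal resolvent entries. Maci\k{a}\.zek and Smilansky \cite{MaS} recover symmetric matrices from spectra of nested minors and sign data. A node's power spectrum gives its diagonal resolvent entry when the system is in detailed balance. Outside detailed balance it mixes the responses to all inputs, and the resolvent is not directly available.

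\textit{Contribution:} For first-order radial systems driven by independent Gaussian white noises, we show that synchronization is unnecessary and find what its absence costs.
\begin{itemize}
\item For every tree and generic parameters, the individual power spectra determine the tree among all radial systems on the same nodes (Theorem~\ref{thm:id}). Couplings may be asymmetric, and input intensities and sensor gains are unknown. Under mild conditions, every stream may also suffer noise together with packet drops or random delays (Proposition~\ref{prop:corrupt}).
\item For bounded-degree trees with random parameters as in Assumption~\ref{as}, the record length needed to recover almost all edges is $\exp(\Theta(\sqrt{\log N}))$ (Theorem~\ref{thm:rate}). This exceeds every power of $\log N$ and is smaller than every power of $N$.
\end{itemize}
The second result resembles shotgun assembly \cite{MR}, but here no neighborhood is observed, only one noisy scalar signal per node. Several tools are borrowed: leaf-by-leaf construction \cite{Cve}, algebraically independent parameters as in rigidity theory \cite{Con}, local limits of graphs \cite{BS,AL}, and the $\log^2(1/\epsilon)$ entropy of analytic functions \cite{KT}.

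Section~\ref{sec:pre} sets up the model and Section~\ref{sec:unc} describes the data. Section~\ref{sec:exact} proves exact identifiability, Section~\ref{sec:rate} treats the record length, and Section~\ref{sec:con} concludes. The upper bound on the record length is proved in the appendix.

\subsection*{Notation}
\noindent For a function of the Laplace variable $s$, $\bar f(s)=f(-s)$.\\
$\mathcal N(v)$ is the set of neighbors of $v$, and $\dist$ is the hop distance.\\
Primes mark quantities of a second system.

\section{Preliminaries}\label{sec:pre}
\subsection{Generative Model}
The node set is $V=\{1,\dots,N\}$ with $N\ge3$. The state is the stationary solution of
\begin{equation}\label{eq:model}
\dot x_i=a_ix_i+\sum_{j\ne i}b_{ij}x_j+w_i,\qquad\text{that is,}\qquad \dot x=Ax+w .
\end{equation}
The matrix $A$ is Hurwitz, and the $w_i$ are independent Gaussian white noises with intensities $q_i>0$. This is the first-order, white-input form of the model in \cite{source}, with free diagonal terms.

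Let $Q=\operatorname{diag}(q_i)$, and let $P$ be the state covariance, so that $AP+PA^\top+Q=0$. Put $G=(sI-A)^{-1}$, $g_i=G_{ii}$ and $\chi=\det(sI-A)$. Node $i$ has autocovariance $R_i(t)=(e^{tA}P)_{ii}$ for $t\ge0$, and power spectrum
\begin{equation}\label{eq:phi}
\phi_i=\sum_kq_kG_{ik}\bar G_{ik}=\rho_i+\bar\rho_i,\qquad
\rho_i=(GP)_{ii}=\sum_{j\ge0}\mu_i(j)s^{-j-1},\qquad \mu_i(j)=(A^jP)_{ii}.
\end{equation}
The function $\rho_i$ is the stable part of $\phi_i$. Hence $\phi_i$ determines $\rho_i$, all $\mu_i(j)$, and $q_i=-2\mu_i(1)$. For fixed $A$, these quantities are linear in $q$.

\subsection{Graphical Representation}
\begin{definition}[Radial system]
The system is \emph{radial} with topology $\T=(V,E)$ if $\T$ is a tree and, for $i\neq j$, $b_{ij}\ne0$ exactly when $\{i,j\}\in E$. The \emph{branch} $v\to p$ is the component of $v$ after the edge $\{v,p\}$ is deleted. We write $\beta_{vp}=b_{vp}^2$ and $\kappa_{vp}=b_{vp}b_{pv}$.
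\end{definition}
\begin{definition}[Generic system]
A radial system is \emph{generic} if the numbers $a_i$, $q_i$ and $b_{ij}$, $\{i,j\}\in E$, are algebraically independent over $\Q$. They generate a field denoted by $\F$.
\end{definition}
For each tree, almost every parameter choice is generic. A rational function of the parameters over $\Q$ that is nonzero at one point is nonzero at every generic point. Linear independence can therefore be checked at a convenient point, where some couplings may vanish. We call this \emph{specializing}.

\begin{lemma}\label{lem:onto}
In a generic radial system, $\rho_i$ has reduced denominator $\chi$. With $A$ fixed, $q\mapsto\chi\rho_i$ is a linear bijection onto the polynomials of degree less than $N$. In particular, $\mu_i(0),\dots,\mu_i(N-1)$ are independent linear forms in $q$.
\end{lemma}
\begin{proof}
Specialize to distinct negative $a_k$, keeping only the couplings that point toward $i$. Then $G_{ik}$ is a nonzero constant divided by $\prod(s-a_u)$, where $u$ runs over the path from $k$ to $i$. The pole $a_k$ occurs only for $k$ and the nodes behind it. So the functions $G_{ik}\bar G_{ik}$ are independent, and the map is bijective. For some $q$, the resultant of $\chi\rho_i$ and $\chi$ is then nonzero.
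\end{proof}

\subsection{Elimination of Branches}
For $C\subset\mathcal N(v)$, define recursively
\begin{equation}\label{eq:M}
M_{v,C}=s-a_v-\sum_{c\in C}\frac{\kappa_{cv}}{M_{c\to v}},\qquad
\nu_{v,C}=q_v+\sum_{c\in C}\frac{\kappa_{cv}^2}{\beta_{cv}}\,\frac{\nu_{c\to v}}{M_{c\to v}\bar M_{c\to v}},
\end{equation}
where the index $c\to v$ stands for the pair $(c,\mathcal N(c)\setminus\{v\})$.

\begin{lemma}\label{lem:branch}
Let $M=M_{v,C}$ and $\nu=\nu_{v,C}$. The signal $\xi=\sum_{j\in\mathcal N(v)\setminus C}b_{vj}x_j$ has spectrum
\begin{equation}\label{eq:I}
\phi_\xi=M\bar M\phi_v-\nu\,(Mg_v+\bar M\bar g_v-1).
\end{equation}
If $\mathcal N(v)\setminus C=\{r\}$, then $\phi_\xi=\beta_{vr}\phi_r$ and
\begin{equation}\label{eq:II}
M(Mg_v-1)=\kappa_{vr}\,g_r .
\end{equation}
\end{lemma}
\begin{proof}
Eliminating the branches $c\to v$, $c\in C$, gives $Mx_v=\xi+\eta$. Here $\eta$ is $w_v$ plus a filtered sum of the inputs in those branches, and its spectrum is $\nu$. These inputs act on the remaining nodes only through $\eta$, which enters as $w_v$ does. The cross-spectrum of $x_v$ and $\eta$ is thus $g_v\nu$, and \eqref{eq:I} follows from $\xi=Mx_v-\eta$. The same elimination in column $v$ and row $r$ of $G$ gives $Mg_v=1+b_{vr}G_{rv}$ and $G_{rv}M=g_rb_{rv}$. These imply \eqref{eq:II}.
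\end{proof}

\section{Uncertainty Description}\label{sec:unc}
\subsection{Unsynchronized Records}
Sensor $i$ delivers the record
\begin{equation}\label{eq:rec}
x_i(\tau_i+mh),\qquad m=1,\dots,n .
\end{equation}
The sampling interval $h$ is known. The offsets $\tau_i$ are unknown and arbitrary. As they move apart, the records become independent and only their marginal laws carry information.

\begin{remark}
Some restriction on the input spectra is unavoidable in this setting. Take any tree, with all $a_i=-1$ and weak couplings. The matrix $[(1+\omega^2)|G_{ik}(\mathrm i\omega)|^2]$ is then uniformly close to the identity. For a given system \eqref{eq:model}, each $(1+\omega^2)\phi_i(\mathrm i\omega)$ is bounded above and away from zero. So suitable colored inputs on the arbitrary tree reproduce all the $\phi_i$.
\end{remark}

\subsection{Further Corruption}
The noise, packet drop and random delay models of \cite{source} can be added at every node. Let $y[m]=\gamma x_i(\tau_i+mh)+\zeta[m]$, with a gain $\gamma\ne0$ and i.i.d.\ noise $\zeta$ of finite variance. Under \emph{packet drops}, $u[m]=y[m]$ with a fixed positive probability, independently over $m$, and otherwise $u[m]=u[m-1]$. Under \emph{random delays}, $u[m]=y[m-d_m]$ with bounded i.i.d.\ integers $d_m$; put $c_j=\Pr(d_1-d_0=j)$. All these mechanisms are independent of each other and of $x$. Their parameters are unknown.

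\begin{proposition}\label{prop:corrupt}
Let the system be generic, and suppose its eigenvalues $\lambda$ are known to satisfy $|\operatorname{Im}\lambda|<\pi/h$. Under random delays, suppose also that $\sum_jc_je^{-jh\lambda}\ne0$ for each $\lambda$. Then the law of the single stream $u$ determines $\phi_i$ up to a positive factor.
\end{proposition}
\begin{proof}
The values of $y$ are almost surely distinct. Drops are recognized by arbitrarily long runs of equal values. Under drops, packet $m$ arrived exactly when $u[m]\neq u[m-1]$. Conditioning on arrivals at $0$ and $m\ge1$ gives the covariance $\gamma^2R_i(mh)$. Under delays, $c_j=\Pr(u[0]=u[j])$ for $j\ne0$, so all $c_j$ are known. The covariance at a large lag $m$ is $\gamma^2\sum_jc_jR_i((m-j)h)$.

Generic eigenvalues are distinct. By Lemma~\ref{lem:onto}, we therefore obtain in both cases the tail of a sum of exactly $N$ exponentials. This tail determines the poles and residues of $\gamma^2\rho_i$.
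\end{proof}

\section{Exact Topology Learning}\label{sec:exact}
Throughout this section the true system is generic. Suppose $g_v$ and all but one of the branches at $v$ are known. Then \eqref{eq:I} predicts the spectrum of the remaining neighbor, and \eqref{eq:II} lets the construction continue. The difficulty is to begin, since the data provide neither a leaf nor any $g_v$.

\subsection{Leaf Candidates}
Suppose $\ell$ is a leaf attached to $p$. Put $z=a_\ell$ and $e=q_\ell((s-z)g_\ell-1)$. By \eqref{eq:I}, $(z^2-s^2)\phi_\ell-\beta_{\ell p}\phi_p=q_\ell+e+\bar e$. By \eqref{eq:II}, $e=q_\ell\kappa_{\ell p}g_p/(s-z)=O(s^{-2})$. Taking stable parts shows that $\beta_{\ell p},e,\kappa_{\ell p},g_p$ equal, respectively,
\begin{equation}\label{eq:cand}
\begin{aligned}
\hat\beta&=\frac{z^2\mu_\ell(0)-\mu_\ell(2)}{\mu_p(0)},&
\hat e&=(z^2-s^2)\rho_\ell+s\mu_\ell(0)+\mu_\ell(1)-\hat\beta\rho_p,\\
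\hat\kappa&=\lim_{s\to\infty}s^2\hat e/q_\ell,&
\hat g&=\frac{(s-z)\hat e}{q_\ell\hat\kappa}.
\end{aligned}
\end{equation}
Moreover, the polynomial $\chi\cdot(e+q_\ell)$ vanishes at $s=z$. For any $z$, the value of $-\mu_p(0)\chi\cdot(\hat e+q_\ell)$ at $s=z$ is
\begin{equation}\label{eq:F}
F_{\ell p}(z)=\chi(z)\Big[\big(z^2\mu_\ell(0)-\mu_\ell(2)\big)\rho_p(z)-\big(z\mu_\ell(0)-\mu_\ell(1)\big)\mu_p(0)\Big].
\end{equation}
Thus $F_{\ell p}(a_\ell)=0$. This derivation holds for every radial system, generic or not.

For any $\ell\ne p$, the polynomial $F_{\ell p}$ can be computed from the spectra. It has degree $N$, with leading coefficient $-\frac12\big(q_p\mu_\ell(0)+q_\ell\mu_p(0)\big)$.

\begin{definition}[Candidate]
A complex root $z$ of $F_{\ell p}$ is \emph{true} if $\ell$ is a leaf attached to $p$ and $z=a_\ell$. Otherwise it is \emph{false}. The triple $(\ell,p,z)$ is a \emph{candidate} if $\hat\beta\hat\kappa\ne0$ in \eqref{eq:cand}.
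\end{definition}

The next lemma allows all false roots to be refuted by refuting one of them.

\begin{lemma}\label{lem:conj}
The false roots of $F_{\ell p}$ are all conjugate over $\F$.
\end{lemma}
\begin{proof}
Regard $F_{\ell p}$ as an element of $\Q(A)[z,q]$. It is homogeneous of degree two in $q$.

We first show that the form $q_p\mu_\ell(0)+q_\ell\mu_p(0)$ has rank at least three. We specialize $A$ and restrict the form to $q_\ell,q_p,q_k$ for a third node $k$. If $\ell$ and $p$ are not adjacent, choose $k$ between them and keep only the couplings pointing away from $k$. The form becomes a combination of $q_\ell q_p$, $q_\ell q_k$ and $q_pq_k$ with positive coefficients, which has rank three. If they are adjacent, we may assume by symmetry that $\ell$ has a neighbor $k\neq p$. Take all $a_i=-1$, $b_{\ell k}=b_{p\ell}=1$ and all other couplings zero. The form becomes
\[
q_\ell q_p+\tfrac14q_\ell^2+\tfrac14q_pq_k+\tfrac3{16}q_\ell q_k,
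\]
whose Hessian has determinant $1/16$.

Consequently $F_{\ell p}$ cannot have two factors linear in $q$. It is a product $c(z)F^*(z,q)$ with $F^*$ irreducible. By Gauss's lemma, the roots of $F^*$ are conjugate over $\F$. It remains to show that every root $z$ of $c$ is true.

For such $z$, put $\Lambda_1=z^2\mu_\ell(0)-\mu_\ell(2)$, $\Lambda_2=(\chi\rho_p)(z)$ and $\Lambda_3=z\mu_\ell(0)-\mu_\ell(1)$. Then $\Lambda_1\Lambda_2=\chi(z)\Lambda_3\mu_p(0)$ identically in $q$. By Lemma~\ref{lem:onto}, the linear forms $\Lambda_1,\Lambda_3$ are independent and $\Lambda_2\ne0$. Unique factorization gives $\chi(z)\ne0$ and $\Lambda_1=\hat\beta\mu_p(0)$, with $\hat\beta$ independent of $q$.

Let $\xi=\sum_{j\in\mathcal N(\ell)}b_{\ell j}x_j$. The Lyapunov equation gives $\Var\xi=a_\ell^2\mu_\ell(0)-\mu_\ell(2)$. Hence, identically in $q$,
\begin{equation}\label{eq:var}
(z^2-a_\ell^2)\mu_\ell(0)+\Var\xi-\hat\beta\mu_p(0)=0 .
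\end{equation}
If $\ell$ had a neighbor $k\ne p$, the forms $\mu_\ell(0),\Var\xi,\mu_p(0)$ would be independent, as one sees by keeping only the coupling $b_{\ell k}$. So $\ell$ is a leaf attached to $p$, and $\Var\xi=\beta_{\ell p}\mu_p(0)$. The forms $\mu_\ell(0),\mu_p(0)$ are independent, as they are for diagonal $A$. Thus \eqref{eq:var} gives $z=\pm a_\ell$, and hence $\hat e=e$.

Now $F_{\ell p}(z)=0$ reads $(z-a_\ell)g_\ell(z)=0$. Specializing to diagonal $A$ shows that $a_\ell g_\ell(-a_\ell)\ne0$. Therefore $z=a_\ell$.
\end{proof}

\subsection{Detection of True Edges}
Consider three tests for a candidate $(\ell,p,z)$.
\begin{enumerate}[T1)]
\item $\hat g=g_p$.
\item The candidate is one of $m$ candidates with the same $p$, the same $\hat g$ and distinct first nodes, where $m(N-2)>N$.
\item For some $r\notin\{\ell,p\}$, the function $\hat\phi=\hat M\bar{\hat M}\phi_p-\hat\nu(\hat M\hat g+\bar{\hat M}\bar{\hat g}-1)$ is a constant multiple of $\phi_r$. Here $\hat a$ is defined by $\hat g=s^{-1}+\hat as^{-2}+\cdots$, and
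\[
\hat M=s-\hat a-\frac{\hat\kappa}{s-z},\qquad \hat\nu=q_p+\frac{\hat\kappa^2q_\ell}{\hat\beta(z^2-s^2)} .
\]
\end{enumerate}
Test T3 is the prediction \eqref{eq:I} for a node $p$ whose neighbors are the leaf $\ell$ and $r$.

\begin{lemma}\label{lem:tests}
A candidate that passes T1, T2 or T3 is true.
\end{lemma}
\begin{proof}
Two generic systems on the same tree generate isomorphic fields, and the isomorphism extends to the algebraic closures. It preserves the assertion. We may therefore take the generic system arbitrarily close to a decoupled one with distinct negative $a_i$. Functions are compared through their Laurent coefficients at infinity.

In the decoupled system, $\rho_i=\mu_i(0)/(s-a_i)$, and $F_{\ell p}$ is a nonzero multiple of $(z-a_\ell)^2\prod_{k\ne\ell,p}(z-a_k)$. For $k\ne\ell,p$, the root $z=a_k$ gives
\begin{equation}\label{eq:lim}
\hat\beta=(z^2-a_\ell^2)\frac{\mu_\ell(0)}{\mu_p(0)},\qquad
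\hat\kappa=\frac{(z^2-a_\ell^2)(a_p-a_\ell)}{2a_\ell},\qquad
\hat g=\frac{s-a_k}{(s-a_\ell)(s-a_p)} .
\end{equation}
The nearby generic system has a false root near each such $a_k$. By Lemma~\ref{lem:conj}, a false candidate is conjugate to all $N-2$ of them.

The function $g_p$ has coefficients in $\F$ and is close to $1/(s-a_p)$. It is therefore not conjugate to a function close to $\hat g$ in \eqref{eq:lim}. So a false candidate fails T1.

Suppose a false candidate passes T2. Since $\hat g\ne g_p$, all $m$ candidates are false. The functions $\hat g$ in \eqref{eq:lim} are distinct for distinct pairs $(\ell,k)$, so the common $\hat g$ has at least $m(N-2)>N$ conjugates. But its coefficients lie in $\F(z)$, which has degree at most $N$ over $\F$. This is a contradiction.

Finally, T3 is invariant under conjugation. At the point \eqref{eq:lim}, we have $\hat a=a_\ell+a_p-z$ and
\[
\hat M(a_\ell)=\frac{(z-a_\ell)(a_\ell+a_p)}{2a_\ell}\ne0,\qquad \hat\nu(a_\ell)>0 .
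\]
So $\hat\phi$ has a pole at $a_\ell$, while $\phi_r$ does not. The two functions are linearly independent and remain so nearby. A false candidate thus fails T3.
\end{proof}

\begin{lemma}\label{lem:parent}
Let $C\subset\mathcal N(v)$ and $r\ne v$. If \eqref{eq:I} is a nonzero constant multiple of $\phi_r$, then $\mathcal N(v)\setminus C=\{r\}$.
\end{lemma}
\begin{proof}
The set is nonempty. Suppose it contains $k\ne r$. Specialize to distinct negative $a_i$ and keep only $b_{vk}$. Then $\phi_\xi$ has poles $\pm a_k$ and $\phi_r$ has poles $\pm a_r$. So the two are generically independent.
\end{proof}

\subsection{Learning Algorithm}
Algorithm~\ref{alg} combines these lemmas. It reads $a_v$ from $g_v=s^{-1}+a_vs^{-2}+\cdots$.

\begin{algorithm}[h]
\caption{Topology Learning from Individual Spectra}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\phi_1,\dots,\phi_N$, each up to a positive factor.
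\Statex \textbf{Output:} The edges $\{v,r\}$ for which $v\to r$ is certified.
\State Compute $\chi$, all $\rho_i$ and $q_i$, and all candidates.
\Repeat
\ForAll{candidates passing T2, T3, or T1 with $g_p$ already known}
\State Certify $\ell\to p$, storing $M=s-z$, $\nu=q_\ell$, $\hat\beta$, $\hat\kappa$ and $g_p=\hat g$.
\EndFor
\ForAll{$v$ with $g_v$ known, and all $r\ne v$}
\State Evaluate \eqref{eq:M} and \eqref{eq:I} with $C=\{c\ne r: c\to v\text{ is certified}\}$.
\If{the result is $\beta\phi_r$ for a constant $\beta\ne0$}
\State Certify $v\to r$, storing $M,\nu,\beta$. Obtain $\kappa_{vr}$ and $g_r$ from \eqref{eq:II}.
\EndIf
\EndFor
\Until{no new branch is certified}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:id}
Consider a generic radial system \eqref{eq:model} with $N\ge3$ nodes. Let $(A',q')$ be any radial system \eqref{eq:model} on the same nodes, generic or not, with $\phi_i'=\gamma_i^2\phi_i$ for nonzero constants $\gamma_i$. Then $\T'=\T$, and $A'=\Gamma A\Gamma^{-1}$ for some $\Gamma=\operatorname{diag}(\pm\gamma_i)$. Given the exact spectra, Algorithm~\ref{alg} returns $\T$ after $N^{O(1)}$ arithmetic operations, equality tests and extractions of polynomial roots.
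\end{theorem}
\begin{proof}
Rescale the states of the second system so that $\phi'_i=\phi_i$. Then $q'=q$, and $\chi'=\chi$ by Lemma~\ref{lem:onto}. Each leaf $\ell$ of $\T'$, attached to $p$, supplies a candidate $(\ell,p,a'_\ell)$ with $\hat g=g'_p$.

Root $\T'$ at a leaf and treat its non-leaf nodes $p$ from the bottom up. Let $r$ be the parent of $p$. We claim that $p\to r$ is a branch of both systems with the same edges and the same values of $a,\beta,\kappa$, including those of $\{p,r\}$, and that $g_r'=g_r$.

First we show that the candidates supplied by the leaf children of $p$ are true. By Lemma~\ref{lem:tests}, it suffices that they pass a test.
\begin{itemize}
\item If $p$ has a non-leaf child, then $g_p'=g_p$ by induction, and they pass T1.
\item If the only child of $p$ is a leaf, its candidate passes T3.
\item Otherwise $p$ has at least two leaf children. They pass T2 with $m=2$ if $N\ge5$. If $N=4$, then $\T'$ is a star and we take $m=3$.
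\end{itemize}
Thus $g'_p=g_p$ and $a_p'=a_p$, and all branches below $p$ are common to both systems. With $C$ the set of children of $p$, the right side of \eqref{eq:I} is the same in both. It equals $\beta'_{pr}\phi_r$. Lemma~\ref{lem:parent} and \eqref{eq:II} now give the claim.

At the root we find that the trees and all $a_i$, $b_{ij}^2$ and $b_{ij}b_{ji}$ agree. On a tree, this means that $A'$ and $A$ are conjugate by a diagonal matrix of signs.

The tests are unaffected by rescaling the states. Lemmas~\ref{lem:tests} and \ref{lem:parent} show that the algorithm certifies only true branches, with their true data. The induction above, applied to $\T$ itself, shows that it finds every edge. There are at most $N^3$ candidates and $2N$ rounds, and all functions have degree $O(N)$.
\end{proof}

\section{Record Length}\label{sec:rate}
Exact spectra reveal all $N$ modes, but a finite record does not. We now ask how long the records \eqref{eq:rec} must be when there is no further corruption.

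\begin{assumption}\label{as}
The tree has maximum degree at most $\Delta\geq2$. Given the tree, all parameters are independent. The $a_i$, $b_{ij}$ and $q_i$ have fixed bounded densities on $[-a_+,-a_-]$, $[b_-,b_+]$ and $[q_-,q_+]$, respectively, where $a_-,b_-,q_->0$. Moreover, $\Delta b_+<a_-$ and $h(a_++\Delta b_+)\le1/2$.
\end{assumption}
From now on, $c$ and $C$ denote positive constants that depend only on $\Delta$, $h$ and the densities. They may change from line to line. An estimator maps the records to a tree $(V,\hat E)$. It may be randomized and may use the densities. Define
\[
\mathcal R(N,n)=\inf_{\hat E}\ \sup_{\T,\,\tau_1,\dots,\tau_N}\ \frac{\mathbb E\,|E\setminus\hat E|}{N-1},
\]
where the expectation includes the random parameters.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as}, there are constants $0<c_0<C_0$ such that, as $N\to\infty$,
\begin{enumerate}[(a)]
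\item $\mathcal R(N,n)\to1$ if $n\le\exp(c_0\sqrt{\log N})$;
\item $\mathcal R(N,n)\to0$ if $n\ge\exp(C_0\sqrt{\log N})$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Let the offsets move apart. For fixed $N$ and $n$, the joint law of the records converges in total variation to the product of the marginals. So we may assume independent records. Fix any tree and parameters in the allowed ranges, and label the nodes by a uniform random permutation $\pi$.

Since $A+A^\top\preceq-cI$, we have $|R_v(mh)|\le Ce^{-cm}$. Also $\phi_v(\mathrm i\omega)\ge q_-/\|\mathrm i\omega I-A\|^2$. So the covariance matrix of each record lies between $cI$ and $CI$.

Put $\epsilon=\exp(-c_0\sqrt{\log N})$. Sort the nodes into cells by rounding $R_v(mh)$, $m\le C\log(1/\epsilon)$, to precision $\epsilon^2$. For small $c_0$, there are at most $\exp(C\log^2(1/\epsilon))\le N^{1/2}$ cells. Within a cell, covariance matrices differ by at most $\epsilon$ in operator norm. By Pinsker's inequality, the corresponding laws differ in total variation by at most $\delta=C\epsilon\sqrt n=o(1)$.

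Let $p(u,v)=\Pr(\{\pi u,\pi v\}\in\hat E)$. If $v,v'\ne u$ share a cell, exchanging their labels gives $p(u,v)\le p(u,v')+2\delta$. At most $N^{3/4}$ nodes lie in cells of size below $N^{1/4}$. For the other nodes $v$, average this inequality over $v'$. Since $\sum_{u,v'}p(u,v')=2(N-1)$, summing over the edges gives
\[
\mathbb E|E\cap\hat E|\le\Delta N^{3/4}+\frac{2\Delta N}{N^{1/4}-1}+2\delta N=o(N).
\]
The bound is uniform in the parameters, so it holds after averaging over them.
\end{proof}

Part (b) is proved in the appendix. Spectra of nearby nodes satisfy linear relations of bounded complexity. At precision $e^{-cK}$, distant nodes satisfy such a relation with probability only $e^{-c'K^2}$. For $K$ a large multiple of $\sqrt{\log N}$, two typical explanations of the data therefore agree on which nodes are close. A uniqueness theorem for infinite trees then shows that they agree on almost all edges.

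\section{Conclusion}\label{sec:con}
A generic first-order radial network with white inputs is determined by the individual power spectra of its nodes. No two sensors need ever operate at the same time. Under Assumption~\ref{as}, recovering almost all edges takes $\exp(\Theta(\sqrt{\log N}))$ samples per node.

The estimator that attains this rate comes from a minimax argument and is not shown to be efficient. Algorithm~\ref{alg} is analyzed only for exact spectra. An efficient estimator at the optimal rate remains open, as do the rate for recovering every edge and the extensions to higher-order dynamics and to networks with loops.

\section*{Appendix: Proof of Theorem~\ref{thm:rate}(b)}
All systems below have degrees and parameters in the ranges of Assumption~\ref{as}, but the tree may be infinite. Then $A$ is a bounded operator on $\ell^2(V)$ with $A+A^\top\preceq-cI$, and \eqref{eq:phi} holds with $P=\int_0^\infty e^{tA}Qe^{tA^\top}dt$. For a function of $s$, put
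\[
\|f\|=\sup\{|f(s)|:4/h\le|s|\le8/h\}.
\]

\subsection*{A. Continuity of the spectra}
\begin{lemma}\label{lem:cont}
There is $c_1>0$ such that the following hold for any two systems, even with couplings allowed in $[0,b_+]$.
\begin{enumerate}[(i)]
\item If $|R_v(mh)-R'_v(mh)|\le2\cdot3^{-K}$ for $0\le m\le K$, then $\|\rho_v-\rho_v'\|\le Ce^{-2c_1K}$.
\item If the systems agree within distance $\ell$ of $v$, then $\|\rho_v-\rho'_v\|\le Ce^{-c\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The operator $B=e^{hA}-I$ has norm below $2/3$, and $hA=\log(I+B)$. The numbers $(B^mP)_{vv}$ of the two systems differ by at most $2^{m+1}3^{-K}$ for $m\le K$, and by at most $C(2/3)^m$ for all $m$. By Cauchy's estimate, the $m$th Taylor coefficient of $\log^j(1+z)$ has modulus at most $2^j(4/3)^m$. Hence
\[
|\mu_v(j)-\mu'_v(j)|\le C(2/h)^j(8/9)^K .
\]
Summing the series in \eqref{eq:phi} proves (i).

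(ii) For $\operatorname{Re}s\ge0$, expand $G$ in powers of the off-diagonal part of $A$. The series converges with ratio $\Delta b_+/a_-<1$. Row $v$ of its first $\ell$ terms depends only on the common ball. Thus $|\phi_v(\mathrm i\omega)-\phi_v'(\mathrm i\omega)|\le Ce^{-c\ell}/(1+\omega^2)$, and so $|R_v-R'_v|\le Ce^{-c\ell}$. Apply (i) with $K$ a small multiple of $\ell$.
\end{proof}

\subsection*{B. Linear relations along a spine}
An \emph{end} of an infinite tree is a class of rays that eventually coincide. Consider a system with $d\in\{1,2\}$ ends. Its \emph{spine} $(u_m)$ is a ray indexed by $m\ge0$ if $d=1$, and the doubly infinite path if $d=2$. All branches off the spine are finite.

Let $\K=\R((1/s))$ be the field of formal Laurent series, with $\ord s^{-m}=m$. Choose a positive diagonal $D$ with $D_vb_{vu}=D_ub_{uv}$ on all edges. Consider the coordinatewise equations
\begin{equation}\label{eq:sol}
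(sI-A)\psi=0,\qquad(-sI-A)f=QD\psi .
\end{equation}
After the finite branches are eliminated, the first equation at $u_m$, $m\ge1$, becomes
\begin{equation}\label{eq:three}
b_m^+\psi_{u_{m+1}}=M_m\psi_{u_m}-b_m^-\psi_{u_{m-1}} .
\end{equation}
Here $b_m^\pm=b_{u_mu_{m\pm1}}$, and $M_m$ is \eqref{eq:M} with $C$ the neighbors of $u_m$ off the spine. The second equation gives the same recursion with $\bar M_m$ and a source term.

The values at $u_0,\dots,u_{d-1}$ are thus free. They determine the value at any other node through finitely many of the equations. Let $\psi^1,\dots,\psi^d$ be the homogeneous solutions with standard basis vectors as initial values. Let $f^1,\dots,f^d$ be the corresponding solutions of the second equation with zero initial values. Their entries are rational in $s$. Collect their values at $v$ into $d$-vectors $\boldsymbol\psi_v$ and $\mathbf f_v$, and consider
\begin{equation}\label{eq:y}
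y_v=\boldsymbol\psi_v^\top X\bar{\boldsymbol\psi}_v+\boldsymbol\psi_v^\top Y\mathbf f_v+\bar{\boldsymbol\psi}_v^\top\tilde Y\bar{\mathbf f}_v ,
\end{equation}
where $X,Y,\tilde Y\in\K^{d\times d}$ and $Y,\tilde Y$ are symmetric. Let $\LL\subset\K^V$ be the space of these vectors with $\tilde Y=0$. Its dimension is at most seven.

\begin{lemma}\label{lem:rel}
Let $\alpha\in\R(s)^V$ have finite support and annihilate $\LL$. After $\alpha$ is multiplied by a suitable nonzero polynomial, all $\alpha_v$ and the sum $\sum_v\alpha_v\rho_v$ are polynomials. There is a finite ball such that the same $\alpha$ has this property in every finite system that agrees with the given one on that ball.
\end{lemma}
\begin{proof}
Choose the ball to contain all equations used to compute the solutions on the support of $\alpha$. That computation is valid at every numerical value of $s$ outside a finite set. Multiply $\alpha$ by a polynomial so that its entries are polynomials vanishing on this set.

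In a finite system $DA$ is symmetric, so $A$ has a $D$-orthonormal eigenbasis. For an eigenpair $(\lambda,\psi)$, put $f=PD\psi$. The Lyapunov equation shows that $(\psi,f)$ solves \eqref{eq:sol} at $s=\lambda$. Also $\rho_v=\sum\psi_vf_v/(s-\lambda)$, summed over the eigenpairs.

If $\lambda$ is outside the finite set, there are vectors $\mathbf c,\mathbf c'$ such that, on the support of $\alpha$,
\[
\psi_v=\mathbf c^\top\boldsymbol\psi_v(\lambda),\qquad f_v=\mathbf c^\top\mathbf f_v(\lambda)+\mathbf c'^\top\bar{\boldsymbol\psi}_v(\lambda).
\]
So $(\psi_vf_v)$ is there the value at $\lambda$ of an element of $\LL$. Hence $\sum_v\alpha_v(\lambda)\psi_vf_v=0$ for every eigenpair, and $\sum_v\alpha_v\rho_v$ has no poles. The infinite case follows by truncation and Lemma~\ref{lem:cont}(ii).
\end{proof}

\begin{lemma}\label{lem:span}
Suppose the parameters are algebraically independent. If \eqref{eq:y} vanishes at ten of the nodes $u_3,u_5,u_7,\dots$, then $X=Y=\tilde Y=0$. When $\tilde Y=0$, any seven of these nodes suffice.
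\end{lemma}
\begin{proof}
Write $m$ for $u_m$. There are at most ten, respectively seven, unknown coefficients. Impose the vanishing conditions in increasing order. It suffices to show that each condition lowers the dimension of the solution space while that dimension is positive.

The conditions preceding $y_m=0$ do not involve $q_{m-1},a_{m-1},a_{m-2}$. Their solution space thus has a basis that is rational in $s$ and the other parameters. Suppose a basis vector $(X,Y,\tilde Y)$ satisfies $y_m=0$. This is then an identity in those three parameters, and we may differentiate it. By \eqref{eq:three}, $\partial\boldsymbol\psi_{j+1}/\partial a_j=-\boldsymbol\psi_j/b_j^+$.

Put $U_{ij}=\boldsymbol\psi_i^\top Y\boldsymbol\psi_j$, $\tilde U_{ij}=\bar{\boldsymbol\psi}_i^\top\tilde Y\bar{\boldsymbol\psi}_j$ and $S=U+\tilde U$. Differentiating successively in $q_{m-1}$, $a_{m-1}$ and $a_{m-2}$ gives
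\[
S_{m,m-1}=S_{m-1,m-1}=S_{m-1,m-2}=0 .
\]
With \eqref{eq:three}, this yields $M_{m-1}U_{m-1,m-1}+\bar M_{m-1}\tilde U_{m-1,m-1}=0$. Since $M_{m-1}\ne\bar M_{m-1}$, both $U_{m-1,m-1}$ and $\tilde U_{m-1,m-1}$ vanish. Differentiating each twice in $a_{m-2}$ shows that $U_{ij}=\tilde U_{ij}=0$ for $i,j\in\{m-2,m-1\}$. The vectors $\boldsymbol\psi_{m-2},\boldsymbol\psi_{m-1}$ span $\K^d$, because \eqref{eq:three} can be run backward. So $Y=\tilde Y=0$.

Now put $W_{ij}=\boldsymbol\psi_i^\top X\bar{\boldsymbol\psi}_j$, so that $W_{mm}=0$. Differentiating twice in $a_{m-1}$ and then twice in $a_{m-2}$ gives
\[
W_{m-1,m-1}=W_{m-1,m-2}+W_{m-2,m-1}=W_{m-2,m-2}=0 .
\]
Expanding $W_{mm}=0$ by \eqref{eq:three} gives $M_{m-1}W_{m-1,m-2}+\bar M_{m-1}W_{m-2,m-1}=0$. So all four entries vanish, and $X=0$. This contradicts the choice of a basis vector.
\end{proof}

\subsection*{C. Uniqueness for infinite systems}
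Fix a base node $o$. For an end $\en$, put $\psi^\en_v=G_{vk}/G_{ok}$, with $k$ far enough along a ray to $\en$. This does not depend on $k$. Indeed, if $p$ is the neighbor of $v$ toward $\en$, then
\begin{equation}\label{eq:weyl}
\psi_v^\en/\psi^\en_p=b_{vp}/M_{v\to p},
\end{equation}
where $1/M_{v\to p}$ is the $(v,v)$ resolvent entry of the branch, which may now be infinite. The vector $\psi^\en$ solves $(sI-A)\psi^\en=0$, and
\[
\ord\psi_v^\en=\dist(v,k)-\dist(o,k).
\]
Every $1/M_{v\to p}$ is analytic on $\operatorname{Re}s\ge0$. By \eqref{eq:M}, so is every $M_{v\to p}$. Hence $\psi_v^\en$ is analytic and has no zeros there.

\begin{lemma}\label{lem:free}
Fix an infinite tree with at most two ends, and draw the parameters as in Assumption~\ref{as}. Almost surely the following holds. If $\alpha\in\R[s]^V$ has finite support and $\sum_v\alpha_v\rho_v$ is a polynomial, then $\sum_v\alpha_v\psi^\en_v\bar\psi_v^\en=0$ for every end $\en$.
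\end{lemma}
\begin{proof}
It suffices to fix $\en$, a finite support $I$ and a bound on the degrees. Then $\alpha$ ranges over a finite-dimensional real space. Choose a ray $k_0,k_1,\dots$ to $\en$ such that $I$ lies in the branch $k_0\to k_1$. Define two linear maps into Laurent series:
\[
H\alpha=\text{the strictly proper part of }\sum_v\alpha_v\rho_v,\qquad
F\alpha=\sum_v\alpha_vG_{vk_0}\bar G_{vk_0}.
\]
On $I$, the column $G_{\cdot k_0}$ is proportional to $\psi^\en$. So we must prove $\ker H\subset\ker F$.

Allow couplings in $[0,b_+]$. Let $r$ be the largest rank of the joint map $(H,F)$ over all parameter values. Minors are continuous under truncation by Lemma~\ref{lem:cont}(ii). Thus rank $r$ is attained by a system whose couplings are positive inside a ball $\mathcal B\supset I$ centered at $k_0$, and zero elsewhere. Let $k_\ell$ be the last ray node in $\mathcal B$. In this system the $F\alpha$ are rational, with numerator degrees below some $m$. The ratio $\vartheta=G_{vk_\ell}/G_{vk_0}$ is nonzero and is the same for all $v\in I$.

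For $\ell<j\le\ell+m$, choose distinct values $a_{k_j}$ that avoid the eigenvalues of the system on $\mathcal B$ and the zeros and poles of $\vartheta\bar\vartheta$. Switch on small one-way couplings $b_{k_{j-1}k_j}$ for these $j$. The joint rank remains $r$, and the block of $G$ on $\mathcal B$ is unchanged. The sum $\sum_v\alpha_v\phi_v$ gains the term
\[
(F\alpha)\,\vartheta\bar\vartheta\sum_{j=\ell+1}^{\ell+m}q_{k_j}\prod_{i=\ell+1}^{j}\frac{b_{k_{i-1}k_i}^2}{a_{k_i}^2-s^2}.
\]
After a small perturbation of the $q_{k_j}$, the last sum has a pole at each $a_{k_j}$. If $H\alpha=0$, then $\sum_v\alpha_v\phi_v$ has no poles in the left half-plane. So $F\alpha$ has $m$ zeros and vanishes identically. At this parameter point, $H$ therefore has a nonzero minor of size $r$.

Regard this minor as a function of the parameters of $\mathcal B$, of the added nodes, and of all edges incident to these nodes. Fix the other parameters arbitrarily. The minor is real-analytic. It is nonzero at the point just constructed, where the other nodes are decoupled. It is therefore nonzero almost everywhere. Almost surely, then, $\operatorname{rank}H\ge r\ge\operatorname{rank}(H,F)$, which proves the inclusion.
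\end{proof}

Call an infinite system \emph{regular} if it has at most two ends, has algebraically independent parameters, and satisfies the conclusion of Lemma~\ref{lem:free}.

\begin{proposition}\label{prop:inf}
Two regular systems on the same node set with $\rho_v=\rho_v'$ for all $v$ have the same tree.
\end{proposition}
\begin{proof}
After exchanging the systems if necessary, either $\T'$ has one end or both trees have two. Let $\en$ be an end of $\T$, and put $y_v=\psi^\en_v\bar\psi_v^\en$.

By Lemmas~\ref{lem:rel} and \ref{lem:free}, every finitely supported rational vector that annihilates $\LL'$ also annihilates $y$. The space $\LL'$ is finite-dimensional and has rational generators, so $y\in\LL'$. Write $y$ in the form \eqref{eq:y} for the second system, with $\tilde Y=0$. Applying Lemma~\ref{lem:span} to $y-\bar y=0$ gives $Y=0$. Thus
\begin{equation}\label{eq:herm}
y_v=\boldsymbol\psi_v'^\top X\bar{\boldsymbol\psi}_v' .
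\end{equation}

We claim that, for a suitable $\en$, we have $y=\psi'\bar\psi'$, where $\psi'$ is the solution attached to an end of $\T'$. If $\T'$ has one end, this follows from \eqref{eq:herm} and $y_o=1$.

Otherwise let $(u_m)$ be the spine of $\T'$, and let $\psi^\pm$ belong to its ends $m\to\pm\infty$. Their orders at $u_m$ are $\mp m$ plus constants. They form a basis of the homogeneous solutions, so
\begin{equation}\label{eq:pm}
y=X_{++}\psi^+\bar\psi^++X_{--}\psi^-\bar\psi^-+\psi^-\bar\psi^+(X_{+-}\theta+X_{-+}),\qquad
\theta=\frac{\psi^+\bar\psi^-}{\psi^-\bar\psi^+}.
\end{equation}
The larger of $\ord\psi_v^\en$ over the two ends of $\T$ equals $\dist_\T(o,v)+O(1)$. We can thus choose $\en$ so that $\ord y_{u_m}$ is unbounded above as $m\to+\infty$. This forces $X_{++}=0$, since otherwise that order tends to $-\infty$.

By \eqref{eq:weyl},
\[
\theta_{u_{m+1}}/\theta_{u_m}=1-2(a'_{u_m}+a'_{u_{m+1}})s^{-1}+O(s^{-2}).
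\]
All $a'_v$ are negative, so $\ord(\theta_{u_m}-\theta_{u_j})=1$ whenever $m\ne j$. If $(X_{+-},X_{-+})\ne(0,0)$, the last term of \eqref{eq:pm} therefore has bounded order on the spine, except possibly at one node. The order of the $X_{--}$ term tends to $+\infty$. So $\ord y_{u_m}$ would be bounded above, contrary to the choice of $\en$. Hence $y=\psi^-\bar\psi^-$, and the claim holds.

For each $v$, the ratio $\sigma_v=\psi'_v/\psi_v^\en$ satisfies $\sigma_v\bar\sigma_v=1$. It is analytic and has no zeros on $\operatorname{Re}s\ge0$, and it is bounded near infinity. The identity $\sigma_v=1/\bar\sigma_v$ extends it to a bounded entire function. So $\sigma_v=\pm1$. With $\sigma=\operatorname{diag}(\sigma_v)$, we obtain
\[
(A-\sigma A'\sigma)\psi^\en=0 .
\]
Finally, any finitely many entries of a column $G_{\cdot k}$ are linearly independent over $\R$. Their Laurent coefficients are integer polynomials in the parameters, so this can be checked by specializing. Take distinct $a_v$, keep the couplings pointing away from $k$, and compare poles as in Lemma~\ref{lem:onto}. The entries of $\psi^\en$ are therefore independent too. Each row of $A-\sigma A'\sigma$ has finite support, so $A=\sigma A'\sigma$.
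\end{proof}

\subsection*{D. Distant nodes rarely satisfy a relation}
Return to finite systems. Let $J$ be a set of seven nodes and let $v\notin J$. An \emph{$L$-relation} for $(v,J)$ is an expression
\[
p_v\rho_v+\sum_{u\in J}p_u\rho_u-p_0 ,
\]
where the polynomials have degrees and coefficient moduli at most $L$, and $p_v$ is monic. Given $K$, call $v$ \emph{$(L,\ell)$-exceptional} if some such expression has norm at most $e^{-c_1K}$, with $\ell/2\le\dist(v,u)\le\ell$ for all $u\in J$. Here $\ell$ is an integer.

\begin{lemma}\label{lem:far}
There is a constant $C_1$ such that, with $K=\lceil C_1\sqrt{\log N}\rceil$ and for every $L$,
\[
\lim_{\ell_0\to\infty}\limsup_{N\to\infty}\ \max_{\T,v}\ \Pr\big(v\text{ is $(L,\ell)$-exceptional for some }\ell\ge\ell_0\big)=0 .
\]
\end{lemma}
\begin{proof}
Only the constants written $C_L$ depend on $L$. Fix $\ell$ and $J$, and put $k=\min(\ell,K)$. Take a path $v=v_0,\dots,v_{m-1}$ with $m=\lfloor\epsilon k\rfloor$, where $\epsilon\le1/4$ is chosen below. Condition on all parameters except $q_{v_0},\dots,q_{v_{m-1}}$. The path has distance at least $\ell/4$ from $J$. By Lemma~\ref{lem:cont}(ii), each $\rho_u$, $u\in J$, is now fixed to within $Ce^{-ck}$.

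Cover the possible polynomial coefficients by a net of mesh $e^{-ck}$ and size at most $e^{C_Lk}$. For one net point, a small relation confines $p_v\rho_v$ to within $C_Le^{-ck}$ of a fixed function. Since $p_v$ is monic with at most $L$ roots, $|p_v|\ge1/C_L$ on some circle centered at zero in the annulus. By Cauchy's estimate, the coefficient of $s^{-2j-2}$ in $\phi_v=\rho_v+\bar\rho_v$ then lies in a fixed interval of length $C_LC^je^{-ck}$.

By \eqref{eq:phi}, this coefficient does not involve $q_{v_i}$ for $i>j$. It is affine in $q_{v_j}$, with slope of modulus at least $b_-^{2j}$. Reveal $q_{v_0},q_{v_1},\dots$ in order. Their density is bounded, so all $m$ constraints hold with probability at most $(C_LC^me^{-ck})^m$.

Choose $\epsilon$ small, independently of $L$, and sum over the net. The probability for the given $\ell$ and $J$ is at most $\exp(-c_2k^2+C_Lk)$, with $c_2>0$ independent of $L$. There are at most $\min(\Delta^{\ell+1},N)^7$ sets $J$. The total probability is thus at most
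\[
\sum_{\ell\ge\ell_0}\Delta^{7\ell+7}e^{-c_2\ell^2+C_L\ell}+N^8e^{-c_2K^2+C_LK}.
\]
Any $C_1$ with $c_2C_1^2>8$ proves the lemma.
\end{proof}

\subsection*{E. Completion of the proof}
\emph{Step 1: Reduction to two explanations of the data.} Take $K$ from Lemma~\ref{lem:far}. With $C_0=3C_1$, we have $n\ge10^K$ for large $N$. Each record is Gaussian with covariance at most $CI$. By the Hanson--Wright inequality \cite{RV}, an empirical autocovariance at lag $m\le K$ has error above $\delta\le1$ with probability at most $2e^{-cn\delta^2}$.

Round these $N(K+1)$ estimates to multiples of $3^{-K}$ and clip them to a fixed large interval. Call the result $Z$. Since $n9^{-K}/\log N\to\infty$, a union bound shows that all entries of $Z$ are within $3^{-K}$ of the true values with probability $1-o(1)$. This is uniform in the tree and the offsets.

There are finitely many deterministic estimators based on $Z$. The minimax theorem holds for bounded games in which one player has finitely many pure strategies \cite{BG}. The minimax risk of randomized estimators based on $Z$ is therefore the supremum of the Bayes risks over finitely supported priors on $(\T,\tau)$. It suffices to show that the Bayes risk tends to zero along any sequence of such priors.

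Draw the system $\Sigma$, consisting of the tree and its parameters, and then draw $Z$. Draw $\Sigma'$ from the posterior given $Z$, conditionally independently of $\Sigma$, and output its tree $\T'$. The pair $(\Sigma,\Sigma')$ is exchangeable, and each system satisfies Assumption~\ref{as}. By Lemma~\ref{lem:cont}(i), with probability $1-o(1)$,
\begin{equation}\label{eq:close}
\max_v\|\rho_v-\rho'_v\|\le Ce^{-2c_1K}.
\end{equation}
Let $o$ be an independent uniform node. It is enough to prove $\Pr(\mathcal N(o)\ne\mathcal N'(o))\to0$.

\emph{Step 2: A local limit.} Root the graph $\T\cup\T'$ at $o$, and mark it with both edge sets and both parameter sets. Degrees are bounded and marks lie in a compact set. So every subsequence has a further subsequence along which all marked balls around $o$ converge in distribution \cite{BS,AL}. Fix such a subsequence.

In the limit, the $\T$-component of $o$ is an infinite tree. Given its shape, its parameters are independent with the prescribed densities. We check that it has at most two ends. In a finite tree, the edges with at least $L$ nodes on both sides form a subtree with at most $N/L$ leaves. Hence at most $N/L$ nodes have three branches of size at least $L$. Such a node lies within distance $r$ of $o$ with probability at most $\Delta^{r+1}/L$. Letting $N$ and then $L$ tend to infinity excludes a node with three infinite branches.

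By Lemma~\ref{lem:free}, the $\T$-component of $o$ is thus almost surely regular. The same holds for the $\T'$-component.

\emph{Step 3: The two components have the same nodes.} In the limit of $\Sigma'$, take the thirteen spine nodes $J_0=\{u_3,u_5,\dots,u_{27}\}$, and put $I=J_0\cup\{o\}\cup\mathcal N'(o)$. By Lemma~\ref{lem:span}, evaluation on $\LL'$ at any node is a combination, with coefficients in $\R(s)$, of the evaluations at any seven nodes of $J_0$. Lemma~\ref{lem:rel} then gives a vanishing $L$-relation for every $v\in I$ and every seven-element $J\subset J_0\setminus\{v\}$, for some finite $L$.

These relations persist in every finite system that has the same sufficiently large ball. Only $p_0$ changes, and it stays bounded because it is the polynomial part of the other terms. Marked $\T'$-balls converge in total variation, since their shapes are discrete and the conditional law of the marks is fixed. So for each $\eta>0$ there is a deterministic $L$ with the following property for large $N$. With probability at least $1-\eta$, the finite system $\Sigma'$ has such sets $J_0\subset I$ within $\T'$-distance $L$ of $o$, with all these vanishing $L$-relations.

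Suppose this event and \eqref{eq:close} hold. Let $\ell$ be the diameter of $I$ in $\T$, attained by nodes $v$ and $\tilde v$. Every node of $J_0$ has $\T$-distance at least $\ell/2$ from one of them. So seven nodes of $J_0$ have $\T$-distance in $[\ell/2,\ell]$ from the same one, say $v$. By \eqref{eq:close}, the corresponding relation has norm at most $e^{-c_1K}$ in $\Sigma$ for large $N$. Thus $v$ is $(L,\ell)$-exceptional in $\Sigma$.

Each node is within $\T'$-distance $L$ of at most $\Delta^{L+1}$ roots. By Lemma~\ref{lem:far}, and since $\eta$ is arbitrary,
\[
\lim_{\ell_0\to\infty}\limsup_{N\to\infty}\Pr\Big(\max_{u\in\mathcal N'(o)}\dist_\T(o,u)\ge\ell_0\Big)=0 .
\]
The root is uniform and degrees are bounded, so this extends to all nodes in any fixed ball of $\T\cup\T'$ around $o$. It also holds with the trees exchanged. In the limit, the endpoints of each edge of either tree are therefore joined by a finite path in the other. The two components have the same node set.

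\emph{Step 4: Conclusion.} By Lemma~\ref{lem:cont}(ii), $\rho_v$ is continuous under local convergence. So \eqref{eq:close} gives $\rho_v=\rho'_v$ at every node of the limit. By Proposition~\ref{prop:inf}, the two limit trees coincide almost surely. Hence $\Pr(\mathcal N(o)\ne\mathcal N'(o))\to0$ along the chosen subsequence, and therefore along the whole sequence. This proves Theorem~\ref{thm:rate}(b). \qed
\end{document}
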